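# Exact Penalty Thresholds for Always-Valid Detection of a Hidden Markov Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

How much likelihood does a hidden Markov model gain from a second state when the data have only one? Gassiat and Keribin (2000) showed that the gain diverges, but its exact rate has remained open. We determine the rate for Gaussian emissions in dimension $d$, with known covariance, means in a compact set and unrestricted transition probabilities. The log-likelihood ratio $\Lambda_n$ satisfies
$$
\frac{\Lambda_n}{\log\log n}\to 1+\frac d2\ \text{ in probability},\qquad \limsup_{n\to\infty}\frac{\Lambda_n}{\log\log n}=2+\frac d2\ \text{ almost surely}.
$$
These constants are the exact penalty thresholds for weakly and strongly consistent selection between one and two states. We also give a non-asymptotic penalty that controls false detections at all sample sizes simultaneously and has the smallest possible leading constant. The term $d/2$ comes from rare bursts of a weak second regime. The upper bound uses time-uniform martingale comparisons to reduce the model to about $(\log n)^{1+d/2}$ fixed alternatives.

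## 1 Introduction

Hidden Markov models describe data whose distribution switches between unobserved regimes. They are standard in speech processing, genomics and economics (Hamilton, 1989). Before interpreting a fitted regime, a learner must decide whether it is present at all. The usual rule compares the gain in likelihood with a penalty.

Calibrating this penalty is difficult. When there is only one regime, the transition probabilities of the larger model are not identified. As they approach zero, the fitted chain mixes arbitrarily slowly. The likelihood ratio then diverges, even with emission parameters confined to a compact set (Gassiat and Keribin, 2000).

Streaming data add a second difficulty. A learner who refits after every observation has many chances to report a spurious regime, so the penalty must dominate the whole trajectory of the statistic. An oversized penalty, however, delays true detections. We therefore ask: *what is the smallest penalty that suppresses a spurious regime, at one large sample size and at all sample sizes together?*

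### 1.1 Our contributions

1. **Conceptually**, we identify the source of the overfitting. A second state can search over about $\log n$ time scales. At each scale, rare visits to that state distinguish about $(\log n)^{d/2}$ mean shifts.
2. **Methodologically**, we give a penalty sequence that is valid under continuous monitoring (Theorem 1).
3. **Theoretically**, we find the exact growth constants of the likelihood ratio, in probability and almost surely (Theorem 2). They give sharp consistency thresholds (Corollary 1).

### 1.2 Related literature

**Testing for Markov switching.** The closest work is Gassiat and Keribin (2000), who proved divergence in probability for one regime against two. Hansen (1992), Garcia (1998), Cho and White (2007) and Qu and Zhuo (2021) obtain usable tests by restricting the parameters or modifying the statistic. We study the likelihood ratio with unrestricted transitions.

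**Order estimation.** Penalties of order $\log n$ are known to be consistent for hidden Markov models (Gassiat and Boucheron, 2003; Chambaz, Garivier and Gassiat, 2009). Recent work treats marginal likelihood (Chen, Fuh and Kao, 2025) and BIC (arXiv:2612.43516). Minimal penalties of order $\log\log n$ are known for autoregressions (Hannan and Quinn, 1979), Markov chains (van Handel, 2011) and independent mixtures (Gassiat and van Handel, 2013). The last paper names the Gassiat–Keribin phenomenon as a poorly understood obstacle for hidden Markov models. We know of no earlier determination of either of our constants.

**Diverging likelihood ratios.** For a scalar Gaussian mixture with an unbounded mean, Hartigan (1985) proved divergence and conjectured its rate. Liu and Shao (2004) showed that the log-likelihood ratio grows as $\frac12\log\log n$. For a single change point it grows as $\log\log n$ (Darling and Erdős, 1956; Yao and Davis, 1986).

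**Tools.** We use Ville's inequality over geometric epochs, as in Howard et al. (2021). The tail exponent of our filter is the one familiar from random linear recursions (Kesten, 1973). We also use polynomial norming sets built from Fekete points (Bloom et al., 2012), and the second-moment argument of Kochen and Stone (1964).

## 2 The regime detection problem

Section 2.1 describes the two models, and Section 2.2 defines the statistic.

### 2.1 One regime and two regimes

Fix a compact set $\mathcal M\subset\mathbb R^d$. Under the null law $P$, the observations $X_1,X_2,\dots$ are independent $N(\mu^*,I_d)$, with $\mu^*$ unknown and interior to $\mathcal M$.

The two-state model has parameter $\theta=(a,b,\mu_0,\mu_1)\in[0,1]^2\times\mathcal M^2$. A hidden chain $S_t\in\{0,1\}$ starts from a law $\nu$. It moves from 0 to 1 with probability $a$, and from 1 to 0 with probability $b$. Given the chain, the $X_t$ are independent $N(\mu_{S_t},I_d)$.

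### 2.2 The likelihood ratio statistic

For the analysis, translate so that $\mu^*=0$. Put
$$
e_\mu(y)=e^{\mu\cdot y-|\mu|^2/2},\qquad L_t(\theta,\nu)=E_S\prod_{i\le t}e_{\mu_{S_i}}(X_i),
$$
where $E_S$ averages over the hidden chain. The log-likelihood ratio is
$$
\Lambda_t=\sup_{\theta,\nu}\log L_t(\theta,\nu)-\sup_{\mu\in\mathcal M}\sum_{i\le t}\log e_\mu(X_i).
$$
Computing it does not require $\mu^*$. All our results also hold if $\nu$ must be stationary.

Throughout, $\ell=\log n$. The positive constants $c,C$ may change between lines and depend only on $d$ and the diameter of $\mathcal M$.

## 3 Evaluating a penalty sequence

A penalty sequence selects two states at time $t$ when $\Lambda_t>\mathrm{pen}_t$, and one state otherwise. We judge it by the following properties.

**Definition 1.** A penalty is *weakly consistent* if the selection is correct with probability tending to one. It is *strongly consistent* if, almost surely, the selection is eventually correct. Correctness is required under the null and under every two-state law with $a,b>0$ and $\mu_0\ne\mu_1$.

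**Definition 2.** A penalty is *always valid at level $\alpha$* if every null law satisfies
$$
P(\exists t\ge3:\ \Lambda_t>\mathrm{pen}_t)\le\alpha .
$$

Always-validity allows the learner to stop at any data-dependent time.

## 4 The monitoring procedure

For $\alpha\in(0,1)$ and $t\ge3$, define
$$
u_t=\Big(2+\frac d2\Big)\log\log t+\log\frac1\alpha,\qquad \mathrm{pen}_t(\alpha)=u_t+C_*\log(2+u_t),\tag{1}
$$
where $C_*$ is the constant in Theorem 1. At each time $t\ge 3$, the learner takes three steps.

1. **Observe** $X_t$.
2. **Fit** both models to all observations and compute $\Lambda_t$.
3. **Report** a second regime if $\Lambda_t>\mathrm{pen}_t(\alpha)$.

**Remark 1.** A local optimum of the two-state likelihood can only lower the statistic. The validity guarantee therefore also covers fits obtained by local search.

## 5 Always-validity and exact growth rates

Section 5.1 explains the principle behind (1), Section 5.2 gives the time-uniform bound, and Section 5.3 shows that it is sharp. Proofs are in the appendices.

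### 5.1 Basic principle

Each $L_t(\theta,\nu)$ is a nonnegative martingale of mean one. By Ville's inequality, it ever reaches $e^u$ with probability at most $e^{-u}$. The penalty should thus be the logarithm of the number of alternatives that behave differently on null data.

Informally, a rarely visited state makes the filter scan for intervals with an unusual average $\omega$. The most extreme such intervals have length of order $\ell/|\omega|^2$, so they determine $\omega$ to accuracy $|\omega|/\sqrt\ell$. This gives $\ell^{d/2}$ choices in each of about $\ell$ dyadic shells.

The next lemma shows that the other parameters add little. Write $L_t(\theta)$ for the ratio with uniform initial law, and let $\Theta_n$ be the set of parameters with $a,b\in[1/n,1-1/n]$.

**Lemma 1 (Covering).** There are constants $x_0,C$ with the following property. For $n\ge3$ and $x\ge\max\{x_0,\log\ell\}$, there is a nonrandom set $\mathcal N(x)\subset\Theta_n$ of size at most $\ell^{1+d/2}x^C$ such that each $\theta\in\Theta_n$ satisfies, with probability at least $1-e^{-x}$,
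$$
L_t(\theta)\le8\max\Big\{1,\max_{\theta'\in\mathcal N(x)}L_t(\theta')\Big\}\quad\text{for all }t\in[n/2,n].
$$

### 5.2 Time-uniform likelihood ratio inequality

**Theorem 1.** For all $n\ge3$ and $u\ge1$,
$$
P\Big(\max_{n/2\le t\le n}\Lambda_t\ge u\Big)\le C(\log n)^{1+d/2}\,u^Ce^{-u}.\tag{2}
$$
Consequently, (1) is always valid at level $\alpha$ for a constant $C_*$ depending only on $d$ and the diameter of $\mathcal M$.

### 5.3 Exact growth rates

**Theorem 2.** Under the null, $\Lambda_n/\log\log n\to1+d/2$ in probability, and
$$
\limsup_{n\to\infty}\frac{\Lambda_n}{\log\log n}=2+\frac d2\quad\text{almost surely}.
$$

**Corollary 1.** Let $\mathrm{pen}_t=(A+o(1))\log\log t$.

- If $A<1+d/2$, a spurious regime is selected with null probability tending to one.
- If $1+d/2<A<2+d/2$, the penalty is weakly consistent, but under the null it almost surely errs infinitely often.
- If $A>2+d/2$, the penalty is strongly consistent.

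In particular, no always-valid penalty has a smaller leading constant than (1).

**Remark 2 (Comparison with mixtures and change points).** For $d=1$, the constant $3/2$ is the sum of the change-point constant $1$ and the mixture constant $1/2$. An independent mixture needs unbounded means to diverge. Here bounded means suffice, because a long burst accumulates a large standardized shift.

**Remark 3 (Scope).** The results concern one state against two, with known covariance. We do not compute $C_*$, derive a limit law for the centered statistic, or decide the two boundary values of $A$.

## Appendix A. Proof of Lemma 1

We take $x_0$ sufficiently large throughout. Define
$$
\delta=\mu_1-\mu_0,\quad\Delta=|\delta|^2,\quad\lambda=1-a-b,\quad g=1-|\lambda|,\quad v=\max_i|\mu_i|^2,
$$
$$
\bar\pi=\frac a{a+b},\quad m=\mu_0+\bar\pi\delta,\quad s=\bar\pi(1-\bar\pi)\Delta .
$$
When $\Delta>0$, also put $\bar a=a/(1-a)$, $\bar b=b/(1-b)$ and
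$$
N=n\Delta,\quad H=\log\frac\Delta{\bar a},\quad\kappa=1+\frac2\Delta\Big(\delta\cdot\mu_0+\log\frac{1-a}{1-b}\Big),\quad q=\min\{\kappa,2\}.
$$

### A.1 Three classes of parameters

Call $\theta$ *rejected* if $P(\max_{n/2\le t\le n}L_t(\theta)\ge1)\le e^{-x}$. Such parameters need no representative in $\mathcal N(x)$.

**Lemma 2.** After relabeling the states, every $\theta\in\Theta_n$ that is not rejected lies in one of these classes.

- **I.** $n(g+v)\le x^3$.
- **II.** $ng\ge cx^3$, $\ \Delta\le Cg$, $\ \lambda^2e^\Delta\le1-cg$, $\ n|m|^2\le Cx$, and $ns^2\le Cxg$.
- **III.** $N\ge cx^3$, $\ n|\mu_0|^2\le Cx$, $\ \frac12\le\kappa\le3$, $\ 1\le H\le2\ell$, $\ \bar b\le C\Delta$, $\ \bar a\bar b\le1$, and $Ne^{-qH}\le Cx\ell^2$.

*Proof.* Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Suppose a block of $k\le n/2$ observations is at distance at least $h$ from the null for every initial law. Given the past, each successive block has such a law. Ville's inequality for the supermartingale $\sqrt{L_t}$ gives
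$$
P\Big(\max_{n/2\le t\le n}L_t\ge1\Big)\le e^{-h^2n/(4k)}.\tag{3}
$$

Cauchy–Schwarz gives $|E_Q\phi-E_P\phi|^2\le4h^2(E_P\phi^2+E_Q\phi^2)$. Suppose a statistic $U$ is standard normal under $P$, and acquires an independent shift $V$ with $|V|\le C$ under $Q$. Taking $\phi$ to be a coordinate of $U$, or $|U|^2$, yields
$$
h\ge c\big(|EV|+E|V|^2\big).\tag{4}
$$

Assume $n(g+v)>x^3$, which forces $n$ to be large. Set $\tau=\max\{1,\lfloor1/(10(g+v))\rfloor\}$.

*Case 1: $v\le g/4$.* Then $\Delta\le g$ and $\lambda^2e^\Delta\le e^{-g}$. Let $\varsigma\in\{-1,1\}$ be the sign of $\lambda$, and apply (4) to
$$
U=\tau^{-1/2}\sum_{t=2\tau+1}^{3\tau}\varsigma^tX_t .
$$
The $2\tau$-step kernel redraws the state from stationarity with probability $1-\lambda^{2\tau}\ge c$. Hence $\operatorname{Var}S_t\ge c\bar\pi(1-\bar\pi)$ for $t>2\tau$. Also $\operatorname{Cov}(\varsigma^tS_t,\varsigma^{t+i}S_{t+i})=|\lambda|^i\operatorname{Var}S_t$, with $|\lambda|^i\ge0.9$ for $0\le i<\tau$. Thus $h\ge c\tau s$, and (3) rejects $\theta$ unless $ns^2\le Cxg$.

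Next take $k=\lfloor n/(16x)\rfloor$. For every initial law, $k^{-1/2}\sum_{t\le k}X_t$ has mean within $|\delta|/(g\sqrt k)\le1$ of $\sqrt k\,m$, and total variance at most $d+1$. If $k|m|^2\ge C$, Chebyshev's inequality gives $h^2\ge1/4$, so $\theta$ is rejected. Otherwise $\theta$ is in class II.

*Case 2: $v>g/4$.* Label the states so that $v=|\mu_1|^2$. Then $\tau\asymp1/v$. Consider a block of length $2\tau$.

If $\tau\ge2$ and $\lambda<0$, the chain alternates throughout the block with probability at least $0.8$. Applying (4) to the normalized sums over odd and even times gives $h\ge c$, so $\theta$ is rejected.

Otherwise, let $p_1,p_2$ be the probabilities that the two halves start in state 1. A half starting there stays there with probability at least $0.9$. Applying (4) to its normalized sum gives $p_1,p_2\le Ch$. Since $p_2\ge0.9a\tau(1-p_1)$ and $a\tau\le1$, we get $a\tau\le Ch$. The first half also satisfies $|EV-\sqrt\tau\mu_0|\le C(p_1+a\tau)$, so $\sqrt\tau|\mu_0|\le Ch$. By (3), we may assume
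$$
n|\mu_0|^2\le Cx,\qquad na^2\le Cxv.\tag{5}
$$
It follows that $\Delta\asymp v$, that $b\le2g\le C\Delta$, and that
$$
|\mu_0|/|\delta|+a/\Delta\le C\sqrt{x/N}\le C/x .
$$
In particular $\kappa\ge1/2$. Since $a\ge1/n$, we also have $1\le H\le\log N\le2\ell$.

If $\kappa>3$, then $1-b\le e^{-0.9\Delta}$, so $b\asymp g\asymp\Delta$. The bounds $|\lambda|\le\max\{1-b,a\}$ and $\bar\pi\le a/b$, together with (5), place $\theta$ in class II.

If $\kappa\le3$, then $\bar b\le C\Delta$ and $\bar a\bar b\le1$. Only the last condition of class III remains. For $\kappa\ge2$ it follows from (5).

For $\kappa<2$, put $\kappa_1=1-2\log(1-b)/v$. Then $|\kappa_1-\kappa|\le C\sqrt{x/N}$, so $|\kappa_1-\kappa|H\le C$. Take a block of length $\tau+k$, where $k=\lceil2(H+C_1)/(\kappa_1v)\rceil$. For every initial law, $S_{\tau+1}=1$ with probability at least $ce^{-H}$. The likelihood ratio of the last $k$ observations is therefore at least
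$$
ce^{G-H},\qquad G=\sum_{t=\tau+1}^{\tau+k}(\mu_1\cdot X_t-\kappa_1v/2).
$$
For large $C_1$, it exceeds 4 on $\{G\ge H+C_1\}$. The Gaussian tail bound gives this event null probability at least $ce^{-\kappa H}/\sqrt H$. Hence $h^2\ge ce^{-\kappa H}/\sqrt H$. By (3), $\theta$ is rejected unless $Ne^{-\kappa H}\le CxH^{3/2}$. ∎

### A.2 Classes I and II

We cover these classes by $O(\ell)$ polydiscs, in coordinates in which $L_t$ is analytic. On each doubled complex polydisc, $L_t$ will be a martingale with
$$
E|L_n|^2\le e^{Cx^3}.\tag{6}
$$

*Class I.* Use the coordinates $(a,b,\mu_0,\mu_1)$ or $(1-a,1-b,\mu_0,\mu_1)$. Center them at zero, with radii $x^3/n$ for the probabilities and $\sqrt{x^3/n}$ for the means. On the doubled polydisc, the absolute path weights sum to at most $(1+4x^3/n)^n$. For complex $\mu$ we have $E|e_\mu(X)|^2=e^{|\mu|^2}$. Minkowski's inequality gives (6).

*Class II.* Write $\delta=|\delta|w$ with $|w|=1$, and put $\eta=(1-2\bar\pi)|\delta|$. Use the coordinates $(m,s,w,\eta,\lambda)$. Center $m$ and $s$ at zero, and center the others at a member of the class. With $g$ now denoting that member's gap, take the radii
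$$
C\sqrt{x/n},\quad C\sqrt{xg/n},\quad c',\quad c'\sqrt g,\quad c'g .
$$
Then $O(\ell)$ polydiscs suffice. For small $c'$, each doubled polydisc satisfies
$$
\max\{|\lambda|,\ |\lambda|^2e^{|w|^2|\eta|^2}\}\le1-cg.\tag{7}
$$

Put $\gamma=(xg/n)^{1/4}$, so that $|m|\le C\gamma$ and $\gamma\le C\sqrt{g/x}$. The function $\varphi(S)=|\delta|(S-\bar\pi)$ satisfies $\varphi^2=s+\eta\varphi$. In the coordinates $(1,\varphi/\gamma)$, the transition operator is $T=\operatorname{diag}(1,\lambda)$. Multiplication by the $i$th coordinate of $\mu_S$ is
$$
B_i=m_iI+w_i\begin{pmatrix}0&s/\gamma\\ \gamma&\eta\end{pmatrix}.
$$
These matrices commute. With $F(y)=\exp\sum_i(y_iB_i-B_i^2/2)$,
$$
L_t=\big(1,\ \eta/(2\gamma)\big)\,F(X_1)T\cdots F(X_t)T\,(1,0)^\top.\tag{8}
$$
For complex coordinates this is still a martingale, because $EF(X)=I$.

Let an asterisk denote entrywise complex conjugation. Then
$$
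E[F\otimes F^*]=e^G,\qquad G=\sum_iB_i\otimes B_i^* .
$$
Index the tensor coordinates by $00,01,10,11$. Row and column $00$ of $G$ are $O(\gamma^2)$, and their common entry is $|m|^2$. Moreover,
$$
G=\operatorname{diag}(0,0,0,|w|^2|\eta|^2)+O(\gamma\sqrt g).
$$
Apply $[e^G(T\otimes T^*)]^t$ to the basis vector $00$. Let $y_t$ be the modulus of its $00$ coordinate and $z_t$ the norm of the rest. By (7),
$$
z_{t+1}\le(1-cg)z_t+C\gamma^2y_t,\qquad y_{t+1}\le(1+C|m|^2+C\gamma^4)y_t+C\gamma^2z_t .
$$
Thus $z_t\le C(\gamma^2/g)\max_{i\le t}y_i$ and $\max_{i\le n}y_i\le e^{Cn(|m|^2+\gamma^4/g)}\le e^{Cx}$. Since $|\eta|^2\le Cg$, (8) gives
$$
E|L_n|^2\le2y_n+|\eta|^2z_n/\gamma^2\le e^{Cx},
$$
which proves (6).

*Choice of representatives.* Fix one polydisc. By (6) and Cauchy's estimates, the Taylor polynomial of degree $K=\lceil Cx^3\rceil$ in each coordinate approximates $L_n$ within $e^{-2x}$ in $L^2$. The approximation error is a martingale. By Doob's inequality, at any fixed parameter it stays below 1 for all $t\le n$, except with probability $4e^{-4x}$.

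Restrict the polynomials of degree $K^2$ in each coordinate to the actual parameters in the polydisc. This space has dimension $r\le(K^2+1)^C$. Choose $r$ parameters whose interpolation determinant is at least half the supremum in modulus. By Cramer's rule, each polynomial in the space is bounded by $2r$ times its maximum modulus at these parameters.

Applying this to $K$th powers gives the factor $(2r)^{1/K}\le2$ for polynomials of degree $K$. Hence, except with probability $4(r+1)e^{-4x}\le e^{-x}$,
$$
L_t(\theta)\le3+2\max_{i\le r}L_t(\theta_i)\quad\text{for all }t\le n .
$$
Classes I and II therefore need at most $\ell x^C$ representatives.

### A.3 Class III

Let $\pi_t=P_\theta(S_t=1\mid X_1,\dots,X_{t-1})$ and $r_t=\pi_t/(1-\pi_t)$. Then
$$
r_1=1,\qquad r_{t+1}=\frac{\bar a+r_te^{Y_t}}{1+\bar b\,r_te^{Y_t}},\qquad Y_t=\delta\cdot X_t-\kappa\Delta/2.\tag{9}
$$
Put
$$
\omega=\kappa\delta,\quad p=e^{-qH},\quad D=\frac1{|2-\kappa|+1/\ell},\quad\xi=x^{-6},\quad\varepsilon=x^{-2}.
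$$
Partition class III into cells such that any two members, taken in either order, satisfy:

1. $|\mu_0-\mu_0'|\le\xi/\sqrt n$;
2. $|\omega-\omega'|\le\xi|\omega|/\sqrt\ell$;
3. $|\kappa-\kappa'|\le\xi/D$, and $\kappa,\kappa'$ are both at most 2 or both above 2;
4. their values of $\log(Np)$ are both at most $-x^2$, or differ by at most $\xi$;
5. their values of $\log(\bar b/\Delta)$ are both at most $-2x^3$, or differ by at most $\xi$.

Condition 2 needs $C\ell(\sqrt\ell/\xi)^d$ pieces. Condition 3 needs $C\xi^{-1}\log\ell\le x^C$ pieces, and each of the others needs at most $x^C$. There are thus at most $\ell^{1+d/2}x^C$ cells. Within a cell, $|\delta-\delta'|\le C\xi|\delta|$.

We show that any member represents its cell. The first step is deterministic.

**Lemma 3.** For nonnegative sequences with $\sigma_k\beta_k\le1$, define $\Phi(\sigma,\beta)=\rho_0$ by
$$
\rho_t=0,\qquad\rho_k=\frac{\sigma_k+\rho_{k+1}}{1+\beta_k\rho_{k+1}}\quad(0\le k<t).
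$$
Let $(\sigma',\beta')$ be another such pair, and let $J$ be a set of indices. Suppose $\sigma_k\le e^\varepsilon\sigma_k'$ on $J$, and
$$
\sum_{k\in J}\sigma_k\ \sum_{k<\max J}(\beta_k'-e^\varepsilon\beta_k)_+\le\varepsilon .
$$
Then $\Phi(\sigma,\beta)\le e^{2\varepsilon}\Phi(\sigma',\beta')+\sum_{k\notin J}\sigma_k$.

*Proof.* Each step is nondecreasing and 1-Lipschitz in $\sigma_k$ and in $\rho_{k+1}$. Setting $\sigma$ to zero outside $J$ therefore costs at most the last sum. After doing so, $\rho_k\le\sum_J\sigma_j$, and $\rho_{k+1}=0$ for $k\ge\max J$.

If $\rho_{k+1}'\ge z\rho_{k+1}$ with $0<z\le e^{-\varepsilon}$, monotonicity gives
$$
\rho_k'\ge\frac{z\rho_k}{1+(\beta_k'-e^\varepsilon\beta_k)_+\,\rho_{k+1}} .
$$
Iterate, starting from $z=e^{-\varepsilon}$. ∎

**Lemma 4.** Let $\theta,\theta'$ share a cell. Let $\tilde\pi_t$ have odds equal to $r_t'$ clipped to $[e^{-2\varepsilon}r_t,e^{2\varepsilon}r_t]$. Then
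$$
\Delta\sum_{t\le n}E(\tilde\pi_t-\pi_t')^2\le e^{-cx^2}.
$$

*Proof.* Fix $t$, and extend the null sample independently to nonpositive times. Define
$$
U_k=\sum_{i=1}^kX_{t-i},\quad W_k=\sum_{i=1}^kY_{t-i},\quad W^*=\max_{k\ge0}W_k,\quad M=\lceil x^2\ell/\Delta\rceil .
$$
Substituting $\rho_k=r_{t-k}e^{W_k}$ into (9) gives $r_t=\Phi(\sigma,\beta)$, where
$$
\sigma_k=\Delta e^{W_k-H},\quad\beta_k=\bar be^{-W_k}\quad(k\le t-2),\qquad\sigma_{t-1}=e^{W_{t-1}},\quad\beta_{t-1}=0 .
$$
We will choose $J$ so that Lemma 3 applies and $R_t=\min\{1,\sum_{k\notin J}\sigma_k\}$ satisfies
$$
\Delta\sum_{t\le n}ER_t^2\le(\ell x)^Ce^{-cx^2}.\tag{10}
$$
Exchanging the two parameters then gives $|\tilde\pi_t-\pi_t'|\le R_t+R_t'$. Since $\log\ell\le x$, this proves the lemma.

*Step 1: typical histories.* The process $e^{\kappa W_k}$ is a martingale, so $P(W^*\ge z)\le e^{-\kappa z}$. Under the tilted law $Q$ that it defines, the observations have mean $\omega$. Call $j\le M$ *regular* if
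$$
\max_{k\le j}|U_k-k\omega|\le x^2\sqrt M,\qquad\min_{k\le j}W_k\ge-x^3 .
$$
The Gaussian maximal inequality, and Ville's inequality for $e^{-\kappa W_k}$ under $Q$, give
$$
Q(\text{some }j\le M\text{ is not regular})\le e^{-cx^3}.\tag{11}
$$
Call the history *good* if the following hold.

- **(G1)** $W_k\le-\Delta k/8$ for all $k>M$.
- **(G2)** $W^*\le H+x^2$. In addition, $W^*\ge H-x^2D$ if $\kappa\le2$, and $W^*\le x^2D$ if $\kappa>2$.
- **(G3)** Every $j\le M$ with $W_j\ge W^*-x^2$ is regular.

The drift of $W$ is at most $-\Delta/4$. Ville's inequality applied to $\exp((W_k+\Delta k/8)/8)$ shows that (G1) fails with probability at most $e^{-cx^2\ell}$.

Let $B=\min\{1,e^{W^*-H}\}$. For $z\ge0$,
$$
\min\{1,e^{z-H}\}^2e^{-\kappa z}\le p.\tag{12}
$$
Splitting $W^*$ into unit intervals gives $EB^2\le C\ell p$. We claim that also
$$
E\big[B^2;\ \text{(G2) or (G3) fails}\big]\le(\ell x)^Cp\,e^{-cx^2}.\tag{13}
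$$

The event $W^*>H+x^2$ has probability at most $pe^{-x^2/2}$. The other violations of (G2) require $x^2D<H+x^2$, which forces $|2-\kappa|D\ge1/2$. Each unit interval $[z,z+1)$ involved then contributes at most $Ce^{2(z-H)-\kappa z}\le Cpe^{-x^2/2}$.

For (G3), stop at the first irregular $j$ with $W_j\ge z-x^2$ and change measure. By (11),
$$
P\big(W^*\in[z,z+1),\ \text{(G3) fails}\big)\le e^{-\kappa(z-x^2)-cx^3}.
$$
Summing over $z\le H+x^2$ and using (12) proves (13).

*Step 2: choice of $J$.* If the history is good and $Np>e^{-x^2}$, include in $J$ every $k\le\min\{M,t-2\}$ with $W_k\ge W^*-x^2$. Otherwise include no $k\le t-2$.

Under (G1), these indices have total weight at most $(\ell x)^Ce^{W^*-H}$. In the first case, the omitted ones have weight at most $(\ell x)^Ce^{W^*-H-x^2}$. Replacing $H$ by $H+x^2$ in (12) gives
$$
E\min\{1,e^{W^*-H-x^2}\}^2\le(\ell x)^Cp\,e^{-x^2/2}.
$$
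Together with (13), $EB^2\le C\ell p$ and $Np\le Cx\ell^2$, this bounds their contribution to (10).

Include the initial index $t-1$ if $\Delta t\le x^2$ and $\max_{k<t}|U_k|\le x^2/\sqrt\Delta$. It is then regular, and $|W_{t-1}|\le Cx^2$. When $\Delta t\le x^2$, it is omitted with probability at most $e^{-cx^2}$. For larger $t$,
$$
E\min\{1,\sigma_{t-1}\}^2\le Ee^{\kappa W_{t-1}/2}=e^{-\kappa^2\Delta(t-1)/8}.
$$
Summing over $t$ completes the proof of (10). In all cases, $\sum_J\sigma_k\le e^{Cx^2}$.

*Step 3: the hypotheses of Lemma 3.* There is nothing to check if $J$ is empty. Otherwise $\max J$ is regular, so for $k\le\max J$,
$$
|\kappa W_k-\kappa'W_k'|=\Big|(\omega-\omega')\cdot(U_k-k\omega)+\frac k2|\omega-\omega'|^2\Big|\le C\xi x^3.\tag{14}
$$

Let $k\in J$ with $k\le t-2$. Condition 4 gives $|qH-q'H'|\le C\xi$. By (G2), $|W_k-H|\le Cx^2D$ when $\kappa\le2$, and $|W_k|\le Cx^2D$ when $\kappa>2$. In both cases, (14) and condition 3 yield
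$$
|(W_k-H)-(W_k'-H')|\le C\xi x^3 .
$$
Hence $\sigma_k\le e^\varepsilon\sigma_k'$. For the initial index, this follows from (14) and $|W_{t-1}|\le Cx^2$.

Now let $k<\max J$. Either $|W_k|\le x^3$ and $|W_k-W_k'|\le C\xi x^3$, or $W_k>x^3$ and $W_k'\ge x^3/2$. Under either alternative in condition 5,
$$
(\beta_k'-e^\varepsilon\beta_k)_+\le C\Delta e^{-x^3/2}.
$$
The product in Lemma 3 is thus at most $C\Delta Me^{Cx^2-x^3/2}\le\varepsilon$. ∎

*Comparison of the likelihoods.* The one-step likelihood ratio is
$$
f_t=(1-\pi_t)e_{\mu_0}(X_t)+\pi_te_{\mu_1}(X_t).
$$
Define $f_t'$ similarly, and define $\tilde f_t$ using $\tilde\pi_t$ and the primed means. Let $E_t$ denote null expectation given $X_1,\dots,X_{t-1}$, and put $j_t=\sqrt{x/n}+|\delta|\pi_t$.

By (4), $E_t\sqrt{f_t}\le\exp(-c|\mu_0+\pi_t\delta|^2)$. Ville's inequality shows that, except with probability $e^{-2x}$, every $t\le n$ satisfies
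$$
L_t(\theta)\ge1\ \Longrightarrow\ \sum_{i\le t}j_i^2\le Cx.\tag{15}
$$
Stop all processes just before this sum exceeds $Cx$. This is allowed because $j_t$ is predictable.

Interpolate from $f_t$ to $\tilde f_t$, linearly in the means and the log-odds. With a dot for the derivative along this path,
$$
|\dot f/f|\le C\varepsilon(1+|X_t|),\quad|\dot f|\le C\varepsilon j_te^{C|X_t|},\quad|f-1|\le Cj_te^{C|X_t|},\quad1/f\le Ce^{C|X_t|}.
$$
Since $E_t\dot f=0$, we have $|E_t(\dot f/f)|=|E_t[\dot f(1-f)/f]|\le C\varepsilon j_t^2$. Therefore $Z_t=\log(f_t/\tilde f_t)$ satisfies
$$
E_te^{2xZ_t}\le1+2xE_tZ_t+2x^2E_t[Z_t^2e^{2x|Z_t|}]\le e^{Cx\varepsilon j_t^2}.
$$
Because $x^2\varepsilon=1$, the stopped sum of the $Z_t$ reaches 1 with probability at most $Ce^{-2x}$.

Finally, put $Z_t'=\log(\tilde f_t/f_t')$ and $k_t=|\delta|\,|\tilde\pi_t-\pi_t'|$. Interpolating in the mixing probability gives, in the same way,
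$$
E_tZ_t'^2\le Ck_t^2,\qquad|E_tZ_t'|\le Ck_t(j_t+k_t).
$$
Apply Doob's inequality to the martingale part, and Markov's and Cauchy–Schwarz inequalities to the drift. The stopped sum of the $Z_t'$ reaches 1 with probability at most
$$
CE\sum k_t^2+C\Big(xE\sum k_t^2\Big)^{1/2}\le e^{-2x},
$$
by Lemma 4.

With (15), this gives $L_t(\theta)\le\max\{1,e^2L_t(\theta')\}$ for all $t\le n$, except with probability $e^{-x}$. One representative per cell therefore suffices, and Lemma 1 follows. ∎

## Appendix B. Proof of Theorem 1

We may assume that $u$ exceeds both $\log\ell$ and a large constant, since otherwise (2) is trivial.

First discretize the model. Replacing $\nu$ by the uniform law costs a factor of at most 2. Mixing each transition row with the uniform row, with weight $2/n$, costs at most $(1-2/n)^{-n}$. Round the transitions with mesh $n^{-2}$, and the means with mesh $1/(n(n+u))$.

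This gives $\Theta^0\subset\Theta_n$ of size at most $(n+u)^C$. On the event $\max_{t\le n}|X_t|\le n+u$, which fails with probability at most $Ce^{-u}$,
$$
e^{\Lambda_t}\le C\max_{\theta\in\Theta^0}L_t(\theta)\quad(t\le n).
$$

Apply Lemma 1 to every member of $\Theta^0$, with $x_1=C_1(\ell+u)$. Apply it again to every member of $\mathcal N(x_1)$, with $x_2=C_2u$. Since $|\mathcal N(x_1)|\le e^{Cu}$, suitable constants make both union bounds at most $e^{-u}$. Outside these events, $\Lambda_t\ge u$ for some $t\in[n/2,n]$ implies
$$
\max_{\theta\in\mathcal N(x_2)}\sup_tL_t(\theta)\ge ce^u .
$$
Ville's inequality bounds this probability by $C|\mathcal N(x_2)|e^{-u}$, which proves (2).

Now apply (2) on the epochs $(2^{i-1},2^i]$, $i\ge2$, using the smallest penalty in each epoch. For large $C_*$, the crossing probability in epoch $i$ is at most
$$
\frac{\epsilon(C_*)\,\alpha}{i\log^2i},
$$
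where $\epsilon(C_*)\to0$ as $C_*\to\infty$, uniformly in $\alpha$. The series converges, so the total is at most $\alpha$ for a suitable $C_*$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Theorem 1 gives both upper bounds in Theorem 2, the almost-sure one by letting $\alpha\to0$. For the lower bounds, fix $A>0$ and put $u=A\log\ell$. We use stationary alternatives with
$$
\mu_0=0,\quad\mu_1=\delta,\quad n^{-1/4}\le|\delta|\le n^{-1/8},\quad1-b=e^{-\Delta(1+1/\ell)/2}.
$$
They belong to the model for large $n$. Here $L_n$ and $\pi_t$ use the stationary initial law. The remaining parameter is $\bar\pi$, which determines $a$.

Let $K_n=E_\theta\log L_n$, and let $I_t$ be the Kullback–Leibler divergence of the predictive law of $X_t$ from the null. Then
$$
K_n=\sum_{t\le n}E_\theta I_t,\qquad\Delta\pi_t^2/2\le I_t\le\Delta/2.\tag{16}
$$
The lower bound is the Gaussian mean inequality, and the upper bound follows from convexity.

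### C.1 Calibration

Take $\bar\pi=C_0\sqrt{u/(n\Delta\ell)}$, which is at most $n^{-1/5}$ for large $n$. Put $M=\lfloor\ell/(20\Delta)\rfloor$. For $t>M$, define
$$
\phi=\sum_{k=1}^M\exp\sum_{i=1}^k(\delta\cdot X_{t-i}-\Delta).
$$
Under the null, $E\phi^2=\sum_{k,k'}e^{-\Delta|k-k'|/2}\le CM/\Delta$.

Under $\theta$, the chain visits state 1 in these $M$ steps with probability at most $\bar\pi+aM\le C\ell n^{-1/5}$. Given any hidden path, the second moment increases by a factor of at most $e^{2\Delta M}\le n^{1/10}$. Thus $E_\theta\phi^2\le CM/\Delta$ as well.

For the $k$th summand, keep only the paths with $S_{t-k}=\dots=S_t=1$. This gives
$$
E_\theta[\pi_t\phi]=E_\theta[S_t\phi]\ge\bar\pi\sum_{k\le M}(1-b)^ke^{\Delta k/2}\ge\bar\pi M/2 .
$$
By Cauchy–Schwarz, $E_\theta\pi_t^2\ge c\bar\pi^2\ell$. So (16) gives $K_n\ge2u$ when $C_0$ is large. The divergence is continuous in $\bar\pi$ and vanishes at zero. We may therefore choose $\bar\pi$ such that
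$$
K_n=u+u^{2/3},\qquad n\Delta\bar\pi^2\le Cu/\ell.\tag{17}
$$

### C.2 Concentration under the alternative

Let $K_k(\nu)$ be the divergence of $k$ observations with initial law $\nu$. We claim that
$$
|K_k(\nu)-K_k|\le C\quad\text{for all }k,\nu.\tag{18}
$$
The chain redraws its state from stationarity with probability $a+b$ at each step. We can thus generate it by holding $S_1$ for a geometric time $T$, with $ET\le C/\Delta$, and then following an independent stationary chain.

Given $(T,S_1)$, the divergence from the null is within $\Delta T/2$ of $K_k$, by (16). Removing the conditioning subtracts the mutual information between $(T,S_1)$ and the observations. That information is at most the average divergence of the conditional law from the stationary law. By the coupling and joint convexity, this is at most $\Delta ET/2$. The claim follows.

Given the first $t$ observations, $\sum_{i>t}I_i$ has expectation $K_{n-t}(\nu)$ for the current predictive state law $\nu$. Hence (18) gives
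$$
\Big|\operatorname{Cov}_\theta\Big(I_t,\sum_{i>t}I_i\Big)\Big|\le CE_\theta I_t ,
$$
and so $\operatorname{Var}_\theta\sum_tI_t\le CK_n$.

The difference $\log L_n-\sum_tI_t$ is a martingale under $\theta$. Since $|\log f_t|\le C\pi_t|\delta|e^{C|X_t|}$, its variance is also at most $CK_n$. Thus $\operatorname{Var}_\theta\log L_n\le Cu$.

The hidden chain shifts $\sqrt n\,\bar X_n$ by a vector of expected length $\sqrt{n\Delta}\,\bar\pi=o(1)$. Therefore the event
$$
\mathcal E_\theta=\big\{u\le\log L_n\le u+2u^{2/3},\ \ n|\bar X_n|^2\le u^{2/3}\big\}
$$
satisfies
$$
P_\theta(\mathcal E_\theta)\to1\quad\text{uniformly in }\delta.\tag{19}
$$
On this event, $\Lambda_n\ge u-u^{2/3}$.

### C.3 Nearly uncorrelated alternatives

At horizon $n$, choose shifts satisfying $|\delta-\delta'|\ge u\max\{|\delta|,|\delta'|\}/\sqrt\ell$. Packing every other dyadic shell gives at least $c\ell^{1+d/2}u^{-d}$ of them.

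We will also compare different horizons from the sequence $n_j=\lceil\exp(j\log^2j)\rceil$. Take two distinct alternatives with horizons $n\le n'$, either equal or both in this sequence. We claim that, uniformly as $n\to\infty$,
$$
E[L_n(\theta)L_{n'}(\theta')]\le1+o(1).\tag{20}
$$

By the martingale property and Gaussian integration, the left side equals
$$
E\prod_{t\le n}(1+\zeta S_tS_t'),\qquad\zeta=e^{\delta\cdot\delta'}-1,
$$
for independent hidden chains. We may assume $\zeta>0$. Expanding the product and using the Markov property bounds it by
$$
1+n\zeta\bar\pi\bar\pi'\sum_{k\ge0}(\zeta G)^k,\qquad G=\sum_{t=1}^n\big(\bar\pi+(1-b)^t\big)\big(\bar\pi'+(1-b')^t\big).\tag{21}
$$

Write $(1-b)(1-b')=e^{-y}$. By convexity,
$$
\zeta\sum_{t\ge1}e^{-ty}=\frac{e^{\delta\cdot\delta'}-1}{e^y-1}\le\frac{\delta\cdot\delta'}y\le1-\chi,\qquad\chi=\frac{|\delta-\delta'|^2+\Delta/\ell}{2(\Delta+\Delta')}.
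$$
Put $w=\sqrt{n\Delta}\,\bar\pi$ and $w'=\sqrt{n\Delta'}\,\bar\pi'$. Both are $o(1)$ by (17), and $n\zeta\bar\pi\bar\pi'\le Cww'$. With $\psi(z)=\min\{z^{1/2},z^{-1/2}\}$, the other terms of $\zeta G$ sum to at most
$$
C\big(ww'+w\,\psi(n\Delta')+w'\,\psi(n\Delta)\big).\tag{22}
$$
It suffices to show that (22) is $o(\chi)$.

If $|\delta|/|\delta'|\notin[1/2,2]$, then $\chi\ge c$ and we are done. Otherwise $\chi\ge c/\ell$, and the last two terms of (22) are $O(n^{-1/4})$. For equal horizons, $ww'\le Cu/\ell$ while $\chi\ge cu^2/\ell$. For different horizons, $ww'\le C\sqrt{n/n'}=o(1/\ell)$. In every case, (21) gives (20).

### C.4 Completion of the proofs

Take any finite collection of these alternatives, each with its own horizon and its own $u$. Define
$$
Z=\sum_\theta e^{-u-2u^{2/3}}L_n(\theta)\mathbf 1_{\mathcal E_\theta},\qquad\mathcal S=\sum_\theta e^{-u-2u^{2/3}}.
$$
Every summand of $Z$ is at most 1. By (19) and (20),
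$$
EZ\ge(1-o(1))\mathcal S,\qquad EZ^2\le\mathcal S+(1+o(1))\mathcal S^2,
$$
where $o(1)$ tends to zero with the smallest horizon. Cauchy–Schwarz gives
$$
P\Big(\bigcup_\theta\mathcal E_\theta\Big)\ge(1-o(1))\frac{\mathcal S}{1+\mathcal S}.\tag{23}
$$
Horizon $n$ contributes at least $\ell^{1+d/2-A-o(1)}$ to $\mathcal S$.

If $A<1+d/2$, a single horizon gives $\mathcal S\to\infty$. This proves the lower bound in probability.

If $A<2+d/2$, the contributions of the horizons $n_j$ form a divergent series. By (23), the probability that some $\mathcal E_\theta$ occurs at a horizon $n_j$ with $j\ge j_0$ tends to one as $j_0\to\infty$. These events decrease with $j_0$, so each has probability one. Hence $\limsup_n\Lambda_n/\log\log n\ge A$ almost surely. This proves Theorem 2. ∎

The statements of Corollary 1 under the null follow at once. Under a two-state law with $a,b>0$ and $\mu_0\ne\mu_1$, the stationary marginal has covariance different from $I_d$. It therefore has positive divergence from the closest $N(\mu,I_d)$. Independent sampling from this marginal is itself a two-state model, with $a+b=1$. The ergodic theorem gives $\liminf_n\Lambda_n/n>0$ almost surely, so two states are eventually selected. ∎
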